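\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{des}{Design}
\newtheorem{hyp}{Assumption}
\newtheorem{mydef}{Definition}

\newcommand{\DID}{\mathrm{DID}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ha}{H^{\mathrm{anc}}}
\newcommand{\Hs}{H^{\mathrm{str}}}
\newcommand{\Ho}{H^{\mathrm{ord}}}
\newcommand{\convP}{\stackrel{P}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\title{The Horizon of Sign-Preserving\\ Difference-in-Differences Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for how long a panel of $G$ groups can reveal the sign of the effect of a non-absorbing treatment, when all its lags may matter. We condition on the design and use the no-anticipation and parallel-trends assumptions of de Chaisemartin and D'Haultf\oe uille, whose estimators stop once every group has changed treatment. We find the last informative period in every design. If treatments are independent centered random walks with more than two moments, their estimators stop after $O(\log G)$ periods, a simple alternative lasts for order $G^2$ periods, and no procedure lasts longer. If effects are also the same in all groups, the sharp order is $G^4$. If treatments are independent finite Markov chains with positive transitions, all three horizons are logarithmic, and we characterize the constants. With heterogeneous effects, assuming either that effects are time-invariant or that recent doses matter more does not extend the horizon. Assuming both removes it in these Markov designs.
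\end{abstract}

\section{Introduction}

Consider a panel of $G$ groups, where the outcome $Y_{g,t}$ of group $g$ at period $t$ may depend on its treatment $D_{g,t}$ and on all its earlier treatments. The treatment may rise and fall many times.

\medskip
\cite{dCDH}, hereafter dCDH, develop difference-in-differences (DID) estimators for this setting. They assume that groups with the same period-one treatment would have followed parallel trends had they kept that treatment. Their estimands have a no-sign-reversal property: they are non-negative whenever the outcome increases with the current treatment and with each lag. To obtain it, dCDH use as controls only \emph{stayers}, whose treatment has never changed. They also drop \emph{crossers}, whose treatment has been both above and below its initial value.

\medskip
These two rules can discard most of a panel. If each group changes treatment with a fixed probability at each period, the last stayer disappears after order $\log G$ periods, and later data go unused. We determine how much of this loss is unavoidable. We call \emph{horizon} the last period at which the sign of the effects can be learned.

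\medskip
We first find the horizon in every design. Under the assumptions of dCDH, period $t$ is informative if and only if there are two different treatment paths with the same initial value, one of which has remained weakly above that value and the other weakly below. An explicit DID estimator then has the no-sign-reversal property. With i.i.d.\ Gaussian errors, no test of the sign improves on it, in the worst case, by more than a factor of two in effective sample size. At any other period, strictly positive and strictly negative effects fit the data equally well. If effects are the same in all groups, the condition weakens: one path must have remained weakly above the other.

\medskip
We then compute these horizons. When treatments are independent centered random walks with more than two moments, their orders are
$$\underbrace{\text{at most }\log G}_{\text{estimators of dCDH}},\qquad \underbrace{G^2}_{\text{best possible, same assumptions}},\qquad \underbrace{G^4}_{\text{best possible, homogeneous effects}}.$$
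The last two orders are upper bounds for every non-degenerate random walk. The first gain matters in short panels. In an example with 1,000 groups, stayers vanish around period 11, yet at period 21 our estimator has an effective sample size of about 490.

\medskip
Mean-reverting treatments leave much less room. For finite Markov chains with positive transitions, all three horizons are logarithmic. With a binary treatment, the horizon of dCDH is optimal under their assumptions. If that treatment switches on and off with the same small probability, assuming homogeneous effects multiplies the horizon by only about $2+\sqrt2$. The order remains $\log G$ even if all marginal effects at a given period are known to be within one percent of each other.

\medskip
Finally, we give assumptions that remove the barrier. One is that effects are time-invariant. The other is that recent doses matter at least as much as old ones. With heterogeneous effects, neither extends the horizon alone. Together, they make it valid to compare groups at a record-high treatment with groups at a record low. In the Markov designs above, with $T$ periods and uncorrelated errors, the resulting estimator has variance of order $1/(GT)$. It allows for nonlinear, group-specific effects of any duration.

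\medskip
Section \ref{sec:setup} sets out the framework. Section \ref{sec:given} treats a given design, Section \ref{sec:length} computes the horizons, and Section \ref{sec:escape} shows how to go beyond them. All proofs are in the Appendix.

\subsection*{Related literature}

The closest papers are dCDH and \cite{dCDH25}. The latter goes beyond event-study effects by imposing a linear distributed-lag model with time-invariant random coefficients. \cite{IKW} match on a bounded number of lags. \cite{Dukes} and \cite{Keiller} study non-absorbing treatments under other assumptions. \cite{BJS} and \cite{CSX} derive efficient estimators for absorbing treatments, with untreated controls. To our knowledge, no earlier work determines the horizon. Our lower bounds are conditional on the design. They do not cover methods that exploit random assignment, such as those of \cite{BRS}.

\medskip
With two periods, \cite{fuzzy} note that comparing groups whose treatments move in opposite directions yields positive weights. Our first estimator extends that idea to treatment paths. Our contribution is to show how long such comparisons last, and that nothing lasts longer. \cite{nostayers} instead handle the absence of stayers with groups whose treatment barely changes.

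\medskip
Monotonicity over a partially ordered set of treatments goes back to \cite{Manski}. Our notion of fading effects is a version of the arrangement monotonicity of \cite{HPS}. One of our constructions is the extension formula of \cite{McShane}. The $G^4$ result uses a theorem of \cite{DW} on walks in cones. The Markov constant resembles the one in \cite{AW} for sequence matching, and its proof adapts the covering argument of \cite{EGvdM}. The inequality behind Proposition \ref{prop:all} is known in control theory \citep{WB,ZF}.

\section{Setup, design, and assumptions}\label{sec:setup}

\subsection{Setup}

\paragraph{Panel and treatment paths.} There are $G\ge2$ groups and $T\geq 2$ periods. The design $\bm D$ collects all treatments. The parallel-trends assumption of dCDH does not link groups with different period-one treatments. We therefore suppose that $D_{g,1}=d$ for all $g$; otherwise, our results apply to each value of $d$ separately. Let $X_{g,t}=D_{g,t}-d$, which takes values in a set $\mathcal X\subset\mathbb R$ containing $0$. Group $g$'s path at $t$ is $\bm X_{g,t}=(X_{g,2},\dots,X_{g,t})$. Inequalities between vectors are coordinatewise. We write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$, and use $\Delta$ for first differences.

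\paragraph{Potential outcomes.} $Y_{g,t}(x_2,\dots,x_T)$ is the outcome under the treatments $(d,d+x_2,\dots,d+x_T)$. The zero path is the status quo. As in dCDH, all statements about outcomes are conditional on $\bm D$, and effects may depend on $\bm D$ in any way.

\subsection{Design}

\paragraph{Four types of groups.} At period $t$, $g$ is a \emph{stayer} if $\bm X_{g,t}=0$. Otherwise, it is an \emph{up group} if $\bm X_{g,t}\ge0$, a \emph{down group} if $\bm X_{g,t}\le0$, and a \emph{crosser} if neither holds.

\begin{mydef}[Pairs and horizons]
A pair $(g,g')$ with $\bm X_{g,t}\ne\bm X_{g',t}$ is \emph{ordered} at $t$ if $\bm X_{g,t}\ge\bm X_{g',t}$. It is \emph{straddling} if $\bm X_{g,t}\ge0\ge\bm X_{g',t}$. It is \emph{anchored} if it is straddling and contains a stayer. $\Ho$, $\Hs$ and $\Ha$ are the last periods at which such pairs exist, and equal $1$ if they never do.
\end{mydef}
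Thus $\Ha\le\Hs\le\Ho$. The comparisons that dCDH retain are the anchored pairs, so their estimators stop at $\Ha$.

\paragraph{Two families of designs.} To measure the horizons, we will draw the paths independently across groups, from one of two laws that do not depend on $G$.
\begin{des}[Random walk]\label{des:rw}
The increments $\Delta D_{g,t}$ are i.i.d.\ copies of a non-degenerate variable $\xi$.
\end{des}
\begin{des}[Markov chain]\label{des:mc}
The treatment is a Markov chain on $\{0,\dots,K\}$, $K\ge1$, started at $d$. All entries of its transition matrix $P$ are at least $\underline p>0$.
\end{des}

\subsection{Assumptions}

\paragraph{Maintained assumptions.} The next two conditions are those of dCDH.
\begin{hyp}[No anticipation]\label{hyp:na}
$Y_{g,t}(x_2,\dots,x_T)$ depends only on $(x_2,\dots,x_t)$.
\end{hyp}
\begin{hyp}[Status-quo parallel trends]\label{hyp:pt}
For $t\ge2$, $E[Y_{g,t}(0)-Y_{g,t-1}(0)|\bm D]$ does not depend on $g$.
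\end{hyp}
For $x\in\mathcal X^{t-1}$, let $\tau_{g,t}(x)=E[Y_{g,t}(x)-Y_{g,t}(0)|\bm D]$. Let $e_{g,t}=\tau_{g,t}(\bm X_{g,t})$, with $e_{g,1}=0$. This is the actual-versus-status-quo effect of dCDH, indexed by calendar time. The two assumptions give
\begin{equation}\label{eq:model}
Y_{g,t}=\alpha_g+\lambda_t+e_{g,t}+\eps_{g,t},\qquad E[\eps_{g,t}|\bm D]=0.
\end{equation}
Conversely, any triple $(\alpha,\lambda,\tau)$ with $\tau_{g,t}(0)=0$ defines potential outcomes $\alpha_g+\lambda_t+\tau_{g,t}(x)+\eps_{g,t}$ satisfying both assumptions. We call such a triple a \emph{model}. Two models are \emph{equivalent} if they give the same $E[Y_{g,t}|\bm D]$ for all $(g,t)$. With the same errors, they generate identical data.

\paragraph{Possible restrictions on effects.}
\begin{mydef}
Effects are:
\begin{enumerate}
\item \emph{(strictly) increasing} at $t$ if each $\tau_{g,t}$ is non-decreasing (strictly increasing) in every coordinate;
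\item \emph{homogeneous} if $\tau_{g,t}$ does not depend on $g$;
\item \emph{stable} if $\tau_{g,t}(0,x)=\tau_{g,t-1}(x)$ for all $g$, $t\ge3$ and $x\in\mathcal X^{t-2}$;
\item \emph{fading} at $t$ if they are increasing at $t$, and swapping two adjacent coordinates so that the larger comes later never lowers $\tau_{g,t}$.
\end{enumerate}
\end{mydef}
Stability says that delaying a path by one period delays its effect by one period. In the linear model $\tau_{g,t}(x)=\sum_k\gamma_{g,k}x_{t-k}$, effects are stable, and they are fading if $\gamma_{g,0}\ge\gamma_{g,1}\ge\dots\ge0$. Replacing $Y$ by $-Y$ gives the counterpart of each definition and result for decreasing effects.

\section{The horizon in a given design}\label{sec:given}

\subsection{An estimator that needs no stayers}

\paragraph{Definition.} Fix $t\ge2$. Let $N^+_t$, $N^-_t$ and $N^0_t$ be the numbers of up groups, down groups and stayers. Let $\mathcal N_t$ be the set of all these groups. Set $S_g=1$, $-1$ and $0$ for the three types, and let $\bar S$ be the mean of $S_g$ over $\mathcal N_t$. The \emph{effective sample size} is
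\begin{equation}\label{eq:I}
I_t=\sum_{g\in\mathcal N_t}(S_g-\bar S)^2=\frac{4N_t^+N_t^-+N_t^0(N_t^++N_t^-)}{N_t^++N_t^-+N_t^0},
\end{equation}
with $0/0=0$. It is positive exactly when some pair is straddling at $t$. In that case, let
$$\DID^*_t=\frac1{I_t}\sum_{g\in\mathcal N_t}(S_g-\bar S)(Y_{g,t}-Y_{g,1}).$$
This is the slope in a regression of $Y_{g,t}-Y_{g,1}$ on $S_g$, run without the crossers.

\paragraph{Estimand.} Let $\bar\delta_t$ be the average of $S_ge_{g,t}$ over up and down groups. It is the calendar-time version of the event-study effect of dCDH. Let $b_t=|N_t^+-N_t^-|/(N_t^++N_t^-)$.
\begin{lem}\label{lem:est}
Suppose that Assumptions \ref{hyp:na}--\ref{hyp:pt} hold and $I_t>0$. Then $E[\DID_t^*|\bm D]$ is a convex combination of the $S_ge_{g,t}$ of up and down groups. If effects are increasing at $t$ and $b_t<1$,
$$(1-b_t)\,\bar\delta_t\le E[\DID^*_t|\bm D]\le\bar\delta_t/(1-b_t).$$
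\end{lem}

\subsection{Lower bounds}

\paragraph{Which periods are informative.}
\begin{thm}\label{thm:horizon}
Suppose that Assumptions \ref{hyp:na}--\ref{hyp:pt} hold, and let $2\le t\le T$.
\begin{enumerate}
\item Suppose that $(g,g')$ is straddling at $t$, or that it is ordered at $t$ and effects are homogeneous. Then $E[Y_{g,t}-Y_{g,1}-(Y_{g',t}-Y_{g',1})|\bm D]$ is non-negative if effects are increasing at $t$, and positive if they are strictly increasing.
\item If no pair is straddling at $t$, every model is equivalent to one that differs only at $t$, and whose effects are strictly increasing and fading at $t$.
\item If no pair is ordered at $t$, every homogeneous model is equivalent to a homogeneous model that differs only at $t$, and whose effects are strictly increasing at $t$.
\item Every model whose effects are increasing and stable up to period $\Hs$ is equivalent to one whose effects are increasing and stable up to period $T$.
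\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:horizon}.} After $\Hs$, Point 2 applied to $Y$ and to $-Y$ shows that both signs always fit the data. Any test of the sign of period-$t$ effects then has power at most equal to its level. Point 3 gives the same conclusion after $\Ho$ for homogeneous effects. Stability ties late effects to early ones, but Point 4 shows that late outcomes still cannot contradict a sign that fits the early ones. If $d$ is the lowest or highest possible treatment, every straddling pair is anchored. The horizon of dCDH is then optimal under their assumptions. This covers all binary treatments.

\paragraph{Bounded variation in marginal effects.} A \emph{slope} of $\tau_{g,t}$ is its difference quotient between two paths that differ in one coordinate. Let
$$\kappa_t=\max_{(g,g'):\,\bm X_{g,t}\ne\bm X_{g',t}}\ \frac{\sum_{s\le t}(X_{g,s}-X_{g',s})^+}{\sum_{s\le t}(X_{g,s}-X_{g',s})^-}\in[1,\infty],$$
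with $\kappa_t=1$ if all paths coincide. This is exactly how much slopes must vary for an effect to leave no trace in the data.
\begin{prop}\label{prop:kappa}
Let $\theta>0$ and $1\le\kappa<\infty$. The model with no effects is equivalent to a homogeneous model whose period-$t$ slopes all lie in $[\theta,\kappa\theta]$ if and only if $\kappa\ge\kappa_t$.
\end{prop}

\paragraph{Precision before the horizon.} Let $\Phi$ be the standard normal distribution function.
\begin{thm}\label{thm:power}
Suppose that Assumptions \ref{hyp:na}--\ref{hyp:pt} hold, $I_t>0$, and the $\eps_{g,s}$ are i.i.d.\ $N(0,\sigma^2)$ given $\bm D$, with $\sigma$ known. The null hypothesis is that effects are weakly decreasing at $t$. The alternative is that they are increasing at $t$, with $S_ge_{g,t}\ge\theta>0$ for all up and down groups. Fix a level $\Phi(-z)$.
\begin{enumerate}
\item Rejecting when $\DID^*_t>z\sigma\sqrt{2/I_t}$ has that level, and power at least $\Phi(\theta\sqrt{I_t/2}/\sigma-z)$.
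\item Every test of that level based on the whole panel has worst-case power at most $\Phi(\theta\sqrt{I_t}/\sigma-z)$.
\end{enumerate}
\end{thm}
Crossers do not enter the bound, however many there are. In this sense dCDH are right to drop them. Stayers, on the other hand, are not needed, because of the term $4N_t^+N_t^-$ in \eqref{eq:I}.

\section{The length of the horizon}\label{sec:length}

In this section paths are infinite, so that the end of the panel does not cap the horizons. Probabilities refer to the draw of the design, and limits are taken as $G\to\infty$.

\subsection{Random-walk treatments}

Let $p_n^+=\Pr(\bm X_{g,n+1}\ge0)$, $p_n^-=\Pr(\bm X_{g,n+1}\le0)$ and $\pi_0=\Pr(\xi=0)$. If $\xi$ is centered with finite positive variance, a classical result \citep[Sections XII.7 and XVIII.5]{Feller} states that
\begin{equation}\label{eq:feller}
\sqrt n\,p_n^\pm\to c_\pm\in(0,\infty).
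\end{equation}

\begin{thm}\label{thm:rw}
Consider Design \ref{des:rw}.
\begin{enumerate}
\item Without any moment condition, $\Hs=O_P(G^2)$ and $\Ho=O_P(G^4)$.
\item If $E\xi=0$ and $E\xi^2<\infty$, then $\Ha/\log G\convP1/\log(1/\pi_0)$, read as $0$ if $\pi_0=0$. Moreover, for all $u>0$,
$$\Pr(\Hs\ge uG^2)\to\big(1-e^{-c_+/\sqrt u}\big)\big(1-e^{-c_-/\sqrt u}\big).$$
\item If $E|\xi|^{2+\eta}<\infty$ for some $\eta>0$, then $G^4/\Ho=O_P(1)$.
\item If $\xi$ is symmetric about zero, $E\xi^2<\infty$, $t\to\infty$ and $t=o(G^2)$, then $b_t\convP0$ and $I_t\sqrt t/G\convP2c_+$.
\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:rw}.} Stayers vanish exponentially fast, whereas up and down groups vanish at the rate $t^{-1/2}$. Under the conditions of Point 4, and with increasing effects, Lemma \ref{lem:est} shows that $\DID_t^*$ estimates $\bar\delta_t$ itself with vanishing relative bias. Point 3 rests on an exact match between two exponents. There are about $G^2t^{-1/2}$ ordered pairs on average, which suggests the order $G^4$. This average could be driven by rare extreme paths that lie above or below many others. The relative variance due to pairs sharing a group turns out to be $O(t^{1/4}/G)$, which is small precisely when $t=o(G^4)$.

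\paragraph{A numerical example.} Let $\xi$ equal $-1$, $0$ and $1$ with probabilities $1/4$, $1/2$ and $1/4$, and let $G=1000$. At $t=21$, the expected number of stayers is below $0.001$. By the reflection principle, $p_{20}^\pm=\binom{41}{20}2^{-40}\approx0.245$. There are thus about 245 up groups and 245 down groups, and $I_{21}$ is about 490.

\subsection{Markov treatments}

Let $\rho_+$ and $\rho_-$ be the largest eigenvalues of $P$ restricted to $\{d,\dots,K\}$ and to $\{0,\dots,d\}$. Let $\rho_2$ be the largest eigenvalue of $P\otimes P$ restricted to $\{(i,j):i\ge j\}$. Let $P_m$ be the law of $(D_{g,2},\dots,D_{g,m+1})$, and let $\KL$ denote the Kullback--Leibler divergence. Define
$$J_m=\min_Q\ \max\Big\{\KL(Q_1\|P_m),\ \KL(Q_2\|P_m),\ \tfrac12\KL(Q\|P_m\otimes P_m)\Big\}.$$
The minimum is over laws $Q$ of two sequences $x\ge y$ in $\{0,\dots,K\}^m$, with marginals $Q_1$ and $Q_2$.

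\begin{thm}\label{thm:mc}
Consider Design \ref{des:mc}.
\begin{enumerate}
\item The limit $J=\lim_m J_m/m$ exists and lies in $(0,\infty)$, and
$$\frac{\Ha}{\log G}\convP\frac{-1}{\log P(d,d)},\qquad\frac{\Hs}{\log G}\convP\frac{-1}{\log\min(\rho_+,\rho_-)},\qquad\frac{\Ho}{\log G}\convP\frac1J.$$
\item $J\ge\frac12\log(1/\rho_2)$, with equality if $P(i,j)=P(K-i,K-j)$ for all $(i,j)$.
\item For every $\kappa>1$, there is a constant $C$ such that $\Pr(\kappa_t\le\kappa\text{ for all }t\ge C\log G)\to1$.
\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:mc}.} Take a binary treatment that switches with probability $a$ at each period. Then
$$\rho_2=(1-a)^2+\frac{a^2}{2}+\sqrt{\frac{a^4}{4}+2a^2(1-a)^2},\qquad \frac{\Ho}{\Ha}\convP\frac{2\log(1-a)}{\log\rho_2}.$$
This ratio tends to $2+\sqrt2$ as $a\to0$, and is about $4.82$ at $a=1/2$. It measures the entire gain in horizon from ruling out heterogeneity across groups.

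Point 3 and Proposition \ref{prop:kappa} show that the logarithmic order does not rely on extreme effect functions. Take $\kappa=1.01$ and any $\theta>0$. With probability tending to one, at each period after $C\log G$ there is an effect function, common to all groups and with all slopes in $[\theta,1.01\theta]$, that cannot be told apart from no effect.

\section{Going beyond the horizon}\label{sec:escape}

\paragraph{Comparing record highs with record lows.} By Points 2 and 4 of Theorem \ref{thm:horizon}, neither fading nor stability extends $\Hs$. We now combine them. Let
$$A_t=\{g:D_{g,t}=\max_{s\le t}D_{g,s}\},\qquad B_t=\{g:D_{g,t}=\min_{s\le t}D_{g,s}\}.$$
These sets may contain crossers. When its denominator is positive, define
$$\DID^{\mathrm{rec}}=\frac{\sum_{t=2}^T\sum_{g\in A_t}\sum_{g'\in B_t}(\Delta Y_{g,t}-\Delta Y_{g',t})}{\sum_{t=2}^T\sum_{g\in A_t}\sum_{g'\in B_t}(\Delta D_{g,t}-\Delta D_{g',t})}.$$
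We say that effects \emph{fade with margin} $\theta\ge0$ if the functions $\tau_{g,t}(x)-\theta x_t$ are fading at every $t$. In the linear model with fading effects, this holds when $\gamma_{g,0}-\gamma_{g,1}\ge\theta$ for all $g$.

\begin{thm}\label{thm:rec}
Suppose that Assumptions \ref{hyp:na}--\ref{hyp:pt} hold, and that effects are stable and fade with margin $\theta\ge0$.
\begin{enumerate}
\item In any design, for all $t\geq 2$, $g\in A_t$ and $g'\in B_t$,
$$E[\Delta Y_{g,t}-\Delta Y_{g',t}|\bm D]\ge\theta(\Delta D_{g,t}-\Delta D_{g',t})\ge0.$$
Hence $E[\DID^{\mathrm{rec}}|\bm D]\ge\theta$ whenever the estimator is defined.
\item Consider Design \ref{des:mc} with $T\ge3$. Suppose that given $\bm D$, the errors are uncorrelated, with variances at most $\sigma^2$. There is a constant $C$, depending only on $\underline p$, such that with probability at least $1-C/G$ the estimator is defined and $V(\DID^{\mathrm{rec}}|\bm D)\le C\sigma^2/(GT)$.
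\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{thm:rec}.} Margins of order $(GT)^{-1/2}$ are now detectable. This order cannot be improved: if $\tau_{g,t}(x)=\theta x_t$ and errors are i.i.d.\ Gaussian, the Fisher information on $\theta$ is at most $K^2GT/\sigma^2$. The theorem is about the sign of the effects; $\DID^{\mathrm{rec}}$ need not be unbiased for an average effect of the current treatment.

With a binary treatment, every treated group is in $A_t$ and every untreated group is in $B_t$. The $\DID_{\mathrm M}$ estimator of \cite{AER} only compares treated with untreated groups, and dCDH point out that lagged effects can bias it. Point 1 shows that they cannot reverse its sign if effects are stable and fading, provided it is computed among groups with the same period-one treatment.

\paragraph{Using every period of a crosser.} If effects are also additive across lags and there is a stayer, one need not restrict attention to records.
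\begin{prop}\label{prop:all}
Suppose that the assumptions of Theorem \ref{thm:rec} hold, and that $\tau_{g,t}(x)=\sum_{k=0}^{t-2}f_{g,k}(x_{t-k})$ with $f_{g,k}(0)=0$. If $g'$ is a stayer at $\bar t$ and $g$ is not, then
$$E\Big[\sum_{t=2}^{\bar t}X_{g,t}(\Delta Y_{g,t}-\Delta Y_{g',t})\,\Big|\,\bm D\Big]\ge\frac\theta2\Big(X_{g,\bar t}^2+\sum_{t=2}^{\bar t}(\Delta X_{g,t})^2\Big).$$
\end{prop}
The functions $f_{g,k}$ may be nonlinear, and the path of $g$ may cross its initial value any number of times.

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:est}}

The weights $S_g-\bar S$ sum to zero over $\mathcal N_t$, and stayers have $e_{g,t}=0$. So \eqref{eq:model} gives
$$E[\DID^*_t|\bm D]=\sum_{g\in\mathcal N_t:S_g\ne0}\frac{1-S_g\bar S}{I_t}\,S_ge_{g,t}.$$
These weights are non-negative, and they sum to $\sum_gS_g(S_g-\bar S)/I_t=1$. Next, $|\bar S|\le b_t$ and
\begin{equation}\label{eq:Ib}
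I_t=(N_t^++N_t^-)(1-b_t|\bar S|).
\end{equation}
Each weight, multiplied by $N^+_t+N^-_t$, therefore lies between $1-b_t$ and $(1+b_t)/(1-b_t^2)=1/(1-b_t)$. With increasing effects, $S_ge_{g,t}\ge0$, and the bounds follow. \hfill$\square$

\subsection{Theorem \ref{thm:horizon} and Proposition \ref{prop:kappa}}

Adding a constant to $e_{g,t}$ for all $g$, and subtracting it from $\lambda_t$, leaves expected outcomes unchanged. We use this repeatedly.

\paragraph{Point 1.} The expectation is $e_{g,t}-e_{g',t}$. For a straddling pair, $e_{g,t}\ge0\ge e_{g',t}$. For an ordered pair with homogeneous effects, the same increasing function is evaluated at two ordered paths. As the paths differ, strictly increasing effects give a strict inequality in both cases.

\paragraph{Point 2.} If there is a stayer, there is no up or down group, and we set $c=0$. Otherwise $N_t^+=0$ or $N_t^-=0$, so we can choose $c$ with $S_g(e_{g,t}+c)>0$ for all up and down groups. Consider
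\begin{equation}\label{eq:fit}
\tilde\tau_{g,t}(x)=a_g\sum_sx_s^+-a'_g\sum_sx_s^-,\qquad a_g,a'_g>0.
\end{equation}
This function is strictly increasing and symmetric in its coordinates, hence fading. As $(a_g,a'_g)$ varies, $\tilde\tau_{g,t}(\bm X_{g,t})$ takes every positive value for an up group, every negative value for a down group, and every real value for a crosser. It is zero for a stayer. We can therefore make it equal to $e_{g,t}+c$ for all $g$.

\paragraph{Point 3.} Let $\psi_\kappa(v)=\sum_s(\kappa v_s^+-v_s^-)$, whose slopes lie in $[1,\kappa]$. As no pair is ordered, the difference between two distinct observed paths always has a positive coordinate. For $\kappa$ large, $\psi_\kappa$ is thus positive at all those differences. Let
\begin{equation}\label{eq:mcshane}
\mu(x)=\min_g\{e_{g,t}+\theta\,\psi_\kappa(x-\bm X_{g,t})\}.
\end{equation}
The slopes of $\mu$ lie in $[\theta,\kappa\theta]$, since this holds for each function in the minimum. Groups with the same path have the same $e_{g,t}$. Hence, for $\theta$ large, $\mu(\bm X_{g,t})=e_{g,t}$ for all $g$. Take $\tilde\tau_{g,t}=\mu-\mu(0)$ and $\tilde\lambda_t=\lambda_t+\mu(0)$.

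\paragraph{Point 4.} Set $X_{g,s}=0$ for $s\le1$, and let $h_{g,t}=(X_{g,t},X_{g,t-1},\dots)$. Let $t>t'\ge1$. If $h_{g,t}\ge h_{g,t'}$, then $X_{g,s}\ge X_{g,s-(t-t')}$ for all $s\le t$. Iterating this inequality, and arguing symmetrically,
\begin{equation}\label{eq:shift}
h_{g,t}\ge h_{g,t'}\Rightarrow\bm X_{g,t}\ge0,\qquad h_{g,t}\le h_{g,t'}\Rightarrow\bm X_{g,t}\le0.
\end{equation}
Let $t_0$ be the first period after $\Hs$ without a stayer, with $t_0=T+1$ if there is none. For $\Hs<t<t_0$, every group is a stayer or a crosser. If $t_0\le T$, then at $t_0$ there is no down group or no up group. We treat the first case, the second being symmetric. Then no group has $\bm X_{g,t}\le0$ at any $t\ge t_0$.

Let $y_{g,t}=e_{g,t}+c_t$, with $c_t=0$ for $t<t_0$. For $t\ge t_0$, choose $c_t$ recursively so that $y_{g,t}\ge\max_{t'<t}y_{g,t'}$ for all $g$. We claim that for each $g$, any inequality between $h_{g,t}$ and $h_{g,t'}$, with $t>t'$, also holds between $y_{g,t}$ and $y_{g,t'}$. There are three cases.
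\begin{itemize}
\item If $t\le\Hs$, this follows from stability and monotonicity.
\item If $\Hs<t<t_0$, \eqref{eq:shift} forces $g$ to be a stayer, so both values are zero.
\item If $t\ge t_0$, \eqref{eq:shift} rules out $h_{g,t}\le h_{g,t'}$, and $y_{g,t}\ge y_{g,t'}$ by construction.
\end{itemize}
Define $f_g(h)=\max\{y_{g,t}:h_{g,t}\le h\}$, with the value $\min_ty_{g,t}$ if the set is empty. Then $f_g$ is non-decreasing. By the claim, $f_g(h_{g,t})=y_{g,t}$, and in particular $f_g(0)=y_{g,1}=0$. Take $\tilde\tau_{g,t}(x)=f_g(x_t,\dots,x_2,0,\dots)$ and $\tilde\lambda_t=\lambda_t-c_t$.

\paragraph{Proposition \ref{prop:kappa}.} If $\kappa\ge\kappa_t$, then $\psi_\kappa(\bm X_{g',t}-\bm X_{g,t})\ge0$ for all pairs. With $e_{g,t}=0$, the function \eqref{eq:mcshane} then vanishes at every observed path, and we conclude as in Point 3. Conversely, equivalence to the model with no effects implies $e_{g,t}=e_{g',t}$ for all pairs, because $e_{g,1}=0$. Changing one coordinate at a time gives
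$$0=e_{g,t}-e_{g',t}\ge\theta\sum_{s\le t}\big[(X_{g,s}-X_{g',s})^+-\kappa(X_{g,s}-X_{g',s})^-\big],$$
so $\kappa\ge\kappa_t$. \hfill$\square$

\subsection{Theorem \ref{thm:power}}

$\DID_t^*$ is normal with variance $2\sigma^2/I_t$. By Lemma \ref{lem:est}, its mean is at most $0$ under the null and at least $\theta$ under the alternative. This proves Point 1.

For Point 2, the model with $\alpha$, $\lambda$ and $\tau$ equal to zero satisfies the null. Modify it at period $t$ only. Using \eqref{eq:fit}, set $e_{g,t}=\theta S_g$ on $\mathcal N_t$ and $e_{g,t}=\theta\bar S$ for crossers, and let $\lambda_t=-\theta\bar S$. This model satisfies the alternative. Its expected outcomes are $\theta(S_g-\bar S)$ at period $t$ for $g\in\mathcal N_t$, and zero elsewhere. The two mean vectors are thus at distance $\theta\sqrt{I_t}$, and the Neyman--Pearson lemma gives the bound. \hfill$\square$

\subsection{Theorem \ref{thm:rw}}

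\paragraph{Point 1.} Up to a change of sign, $\Pr(\xi>0)>0$. Let $W_0=0,W_1,\dots,W_n$ be the walk. We use the classical decomposition at its minimum. The last minimum is at $k$ if and only if $W_k\le W_j$ for $j<k$ and $W_j>W_k$ for $j>k$. These two events are independent. By time reversal, the first has probability $p_k^-\ge p_n^-$. The second has probability at least $\Pr(\xi>0)p_n^+$. Summing over $k$,
$$1\ge(n+1)\Pr(\xi>0)\,p_n^+p_n^-.$$
If $\Hs\ge t$, some group has $\bm X_{g,t}\ge0$ and some group has $\bm X_{g,t}\le0$. Hence
$$\Pr(\Hs\ge t)\le G\min(p^+_{t-1},p^-_{t-1})\le G\,[t\Pr(\xi>0)]^{-1/2}.$$
The difference between two groups' paths is a symmetric walk with increment $\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. The same inequality and a union bound over pairs give $\Pr(\Ho\ge t)\le G^2[t\Pr(\xi>\xi')]^{-1/2}$.

\paragraph{Points 2 and 4.} The counts $(N_t^+,N_t^-,N_t^0)$ are multinomial, with probabilities $p^\pm_{t-1}-\pi_0^{t-1}$ and $\pi_0^{t-1}$.

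Take $t=\lceil u\log G\rceil$ with $u>0$. If $u>1/\log(1/\pi_0)$, then $EN_t^0\to0$. If $u<1/\log(1/\pi_0)$, then $N_t^0$ and $N_t^+$ are binomial with diverging means, so an anchored pair exists with probability tending to one. This gives the limit of $\Ha/\log G$.

Take $t=\lceil uG^2\rceil$. With probability tending to one there is no stayer. In that case, $\Hs\ge t$ if and only if $N_t^+N_t^->0$. By \eqref{eq:feller}, $(N^+_t,N^-_t)$ converges in law to two independent Poisson variables with means $c_\pm/\sqrt u$. This proves Point 2.

Under the conditions of Point 4, $N_t^+$ and $N_t^-$ are binomial with the same mean. That mean is equivalent to $c_+G/\sqrt t$, which diverges. Chebyshev's inequality and \eqref{eq:Ib} give the result.

\paragraph{Point 3.} We use the following case of Theorem 1 in \cite{DW}. Consider a planar walk whose i.i.d.\ increments have mean zero, identity covariance and a finite moment of order greater than two. Start it at a fixed point of an open wedge of angle $\omega\in(\pi/2,\pi)$. The probability that it stays in the wedge for $n$ steps is $O(n^{-\pi/(2\omega)})$. The same bound holds for staying in the closed wedge when starting from its vertex, because adding a fixed interior point maps the closed wedge into the open one.

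Let $r_t=\Pr(\bm X_{1,t}\ge\bm X_{2,t})$ and
$$q_t=\Pr(\bm X_{1,t}\ge\bm X_{2,t},\,\bm X_{1,t}\ge\bm X_{3,t})+\Pr(\bm X_{1,t}\le\bm X_{2,t},\,\bm X_{1,t}\le\bm X_{3,t}).$$
By \eqref{eq:feller} applied to $\xi-\xi'$, $r_t\ge ct^{-1/2}$ for some $c>0$. The planar walk $(X_{1,s}-X_{2,s},X_{1,s}-X_{3,s})$ is centered, and its coordinates have correlation $1/2$. A linear map that makes its covariance the identity sends the positive and negative quadrants to wedges of angle $\arccos(-1/2)=2\pi/3$. Hence $q_t=O(t^{-3/4})$.

Let $n=\lfloor G/2\rfloor$. Let $Z$ count the pairs $g\le n<g'\le2n$ with $\bm X_{g,t}\ge\bm X_{g',t}$. Then $EZ=n^2r_t$. Disjoint pairs are independent, so $V(Z)\le n^2r_t+n^3q_t$. By Chebyshev's inequality,
$$\Pr(Z=0)\le\frac1{n^2r_t}+\frac{q_t}{nr_t^2}\le C\Big(\frac{t^{1/2}}{G^2}+\frac{t^{1/4}}G\Big).$$
Take $t=\lceil uG^4\rceil$. The probability that two paths coincide is at most $G^2\Pr(\xi=\xi')^{t-1}$, which tends to zero. Therefore
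$$\limsup_G\Pr(\Ho<uG^4)\le C(u^{1/2}+u^{1/4}),$$
and the right-hand side tends to zero with $u$. \hfill$\square$

\subsection{Theorem \ref{thm:mc}}

\paragraph{The limits for $\Ha$ and $\Hs$.} A group is a stayer with probability $P(d,d)^{t-1}$. By the Perron--Frobenius theorem, $\Pr(\bm X_{g,t}\ge0)$ and $\Pr(\bm X_{g,t}\le0)$ are of exact orders $\rho_+^t$ and $\rho_-^t$. Union bounds give the two upper bounds.

For the lower bounds, suppose that $d<K$, the case $d=K$ being symmetric. A group is an up group with probability at least $\underline p\Pr(\bm X_{g,t-1}\ge0)$, which is of order $\rho_+^t$. Moreover, $\rho_+\ge P(d,d)$. Take $t=\lceil u\log G\rceil$, with $u$ below the claimed limit. The number of up groups is binomial with a diverging mean. So is the number of stayers in the case of $\Ha$, and the number of groups with $\bm X_{g,t}\le0$ in the case of $\Hs$. The required pair thus exists with probability tending to one.

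\paragraph{Existence of $J$, and Point 2.} Let $c=\log(1/\underline p)$. For all sequences $x$ and $x'$,
\begin{equation}\label{eq:blocks}
P_{m+m'}(x,x')\ge\underline p\,P_m(x)P_{m'}(x').
\end{equation}
Concatenating independent minimizers gives $J_{m+m'}\le J_m+J_{m'}+c$. So $J_m+c$ is subadditive, and $J_m/m$ has a finite limit.

Let $O_m=\{(x,y):x\ge y\}$. Any law $Q$ on $O_m$ satisfies
$$\KL(Q\|P_m\otimes P_m)\ge-\log(P_m\otimes P_m)(O_m)=m\log(1/\rho_2)+O(1).$$
Hence $J\ge\frac12\log(1/\rho_2)$. This bound is positive, because each row of the restricted matrix sums to at most $1-\underline p^2$.

Suppose that $P(i,j)=P(K-i,K-j)$. Replace $P_m$ by the law $\bar P_m$ of the chain whose first coordinate is uniform. This changes $J_m$ by at most $c$. Let $Q$ be $\bar P_m\otimes\bar P_m$ conditioned on $O_m$. Its divergence from $\bar P_m\otimes\bar P_m$ is $m\log(1/\rho_2)+O(1)$. It is invariant under $(x,y)\mapsto(K-y,K-x)$, so its two marginal divergences are equal. Their sum is at most the joint divergence, the difference being $\KL(Q\|Q_1\otimes Q_2)$. Thus $J_m\le\frac m2\log(1/\rho_2)+O(1)$.

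\paragraph{Upper bound on $\Ho$.} Let $\mathcal E$ be the event that $\bm X_{g,m+1}\ge\bm X_{g',m+1}$ for some $g\ne g'$. Let $Q$ be the law, given $\mathcal E$, of the treatments at periods $2$ to $m+1$ of the first such pair in lexicographic order. By union bounds,
$$Q_1,Q_2\le G\,P_m/\Pr(\mathcal E),\qquad Q\le G^2\,(P_m\otimes P_m)/\Pr(\mathcal E).$$
Hence $J_m\le\log(G/\Pr(\mathcal E))$, and $\Pr(\Ho\ge m+1)\le Ge^{-J_m}$. This tends to zero if $m=\lceil u\log G\rceil$ with $u>1/J$.

\paragraph{Lower bound on $\Ho$.} Fix $0<u<1/J$. Choose $m$ and $\eta>0$ such that $u(J_m+c)/m<1-\eta$, and let $k=\lceil u\log G/m\rceil$. Let $\tilde Q$ be the law obtained by concatenating $k$ independent draws from a minimizer for $J_m$, followed by the pair of values $(K,0)$. Every pair in its support is ordered at period $km+2$.

Let $R=\tilde Q/(P_{km+1}\otimes P_{km+1})$ and $R_i=\tilde Q_i/P_{km+1}$ for $i=1,2$. By \eqref{eq:blocks} and the law of large numbers, under $\tilde Q$ each of $\log R_1$, $\log R_2$ and $\frac12\log R$ is at most $k(J_m+c)+o_P(k)$. So $\tilde Q(\mathcal A)\to1$, where
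$$\mathcal A=\{(x,y):R_1(x)\le G^{1-\eta},\ R_2(y)\le G^{1-\eta},\ R(x,y)\le G^{2-2\eta}\}.$$
Let $n=\lfloor G/2\rfloor$. Let $Z$ be the sum of $R1_{\mathcal A}$, evaluated at the treatments of $(g,g')$, over $g\le n<g'\le2n$. Then $EZ=n^2\tilde Q(\mathcal A)$, and each term has second moment at most $G^{2-2\eta}$.

Given the path of $g$, the mean of a term is at most $R_11\{R_1\le G^{1-\eta}\}$. Since $ER_1=1$, two terms sharing only $g$ have a covariance of at most $G^{1-\eta}$. The same holds for terms sharing only $g'$. Therefore
$$V(Z)\le n^2G^{2-2\eta}+2n^3G^{1-\eta}=o\big((EZ)^2\big).$$
Thus $\Pr(Z>0)\to1$, and $Z>0$ implies $\Ho\ge u\log G$.

\paragraph{Point 3.} The treatments of two groups form a finite Markov chain with positive transitions. The function $\phi(i,j)=(i-j)^+-\kappa(i-j)^-$ has a negative mean under its stationary law, since that law is symmetric in $(i,j)$. For such a chain and function, Hoeffding's inequality \citep{GO} gives constants $C_1,C_2>0$ with
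$$\Pr\Big(\sum_{s\le t}\phi(D_{g,s},D_{g',s})>0\Big)\le C_1e^{-C_2t}.$$
If $\kappa_t>\kappa$, this event occurs for some pair. Summing over pairs and over $t\ge C\log G$, with $C>2/C_2$, gives the result. \hfill$\square$

\subsection{Theorem \ref{thm:rec} and Proposition \ref{prop:all}}

\paragraph{Point 1.} The functions $\tau'_{g,t}(x)=\tau_{g,t}(x)-\theta x_t$ are stable and fading. Let $g\in A_t$. By stability, $\tau'_{g,t}$ takes the value $e_{g,t-1}-\theta X_{g,t-1}$ at the delayed path $(0,X_{g,2},\dots,X_{g,t-1})$. Raise the first coordinate of that path from $0$ to $X_{g,t}\ge0$. Then move it to the last position by adjacent swaps. Since $X_{g,t}$ is at least as large as every other coordinate, no step lowers $\tau'_{g,t}$. The final path is $\bm X_{g,t}$, so $\Delta e_{g,t}\ge\theta\Delta D_{g,t}\ge0$. Symmetrically, $\Delta e_{g',t}\le\theta\Delta D_{g',t}\le0$ for $g'\in B_t$. The result follows from \eqref{eq:model}.

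\paragraph{Point 2.} In the numerator, each $Y_{g,t}$ has a weight of at most $2G$ in absolute value. The numerator's variance is thus at most $4\sigma^2G^3T$.

The denominator is at least $\sum_{t=3}^Tn_tn'_t$, where $n_t$ counts the groups with $(D_{g,t-1},D_{g,t})=(0,K)$ and $n_t'$ those with $D_{g,t}=0$. Both counts are binomial, with success probabilities of at least $\underline p^2$. Call $t$ bad if one of them is below $\underline p^2G/2$. By Chebyshev's inequality, this has probability at most $8/(\underline p^2G)$. By Markov's inequality, with probability at least $1-16/(\underline p^2G)$, at most half of the periods $3,\dots,T$ are bad. The denominator is then at least $(T-2)\underline p^4G^2/8$, and the variance bound follows.

\paragraph{Proposition \ref{prop:all}.} Drop the index $g$, and set $X_s=0$ for $s\le1$. The expectation equals $\sum_{t=2}^{\bar t}X_t\Delta e_t$, and the claimed bound equals $\theta\sum_{t=2}^{\bar t}X_t\Delta X_t$. After replacing $f_0(v)$ by $f_0(v)-\theta v$, it suffices to treat $\theta=0$.

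Let $\varphi_k=f_{k-1}-f_k$ for $1\le k\le T-1$, with $f_{T-1}=0$. As effects are fading at $T$, each $\varphi_k$ is non-decreasing. Moreover,
$$\Delta e_t=\sum_{k=1}^{T-1}\big[\varphi_k(X_t)-\varphi_k(X_{t-k})\big].$$
Fix $k$, and consider the sequence $(X_{2-k},\dots,X_{\bar t})$, whose first $k$ entries are zero. This sequence and its image under $\varphi_k$ are similarly ordered. The rearrangement inequality, applied to a cyclic shift by $k$, gives
$$\sum_{t=2}^{\bar t}X_t\varphi_k(X_t)\ge\sum_{t=2}^{\bar t}X_t\varphi_k(X_{t-k}).$$
Summing over $k$ completes the proof. \hfill$\square$

\end{document}
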